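# THE CONVERSE OF THE BORWEIN–PREISS THEOREM IN SEPARABLE SPACES AND THE PERFECT SET PROPERTY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Borwein and Preiss proved that continuous convex functions are densely differentiable with respect to any bornology for which some equivalent norm is smooth. We study the converse in separable Banach spaces. It holds for every analytic bornology: a space with no smooth renorm has a nowhere differentiable renorm. For the weak Hadamard bornology it holds if and only if every uncountable coanalytic set of reals contains a Cantor set. That case of the converse is therefore false in the constructible universe and equiconsistent with an inaccessible cardinal. If such a cardinal is consistent, ZFC also fails to decide whether dense weak Hadamard differentiability of all continuous convex functions on a separable space implies their generic weak Hadamard differentiability.

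2020 *Mathematics Subject Classification*. Primary 46B03, 46G05; Secondary 03E15, 03E35, 49J52.

*Key words and phrases.* Bornologies, renorms, weak Hadamard derivatives, smooth variational principle, coanalytic sets.

**1. Introduction.** The variational principle of Borwein and Preiss [5] transfers the smoothness of a norm to other functions. If a Banach space has a renorm that is smooth for a bornology $\#$, then lower semicontinuous functions are densely $\#$-subdifferentiable and continuous convex functions are densely $\#$-differentiable. A nowhere $\#$-differentiable convex function is thus an obstruction to smooth renorming [5, Corollary 4.3]. Is it the only one?

Without separability it is not, since Haydon [10] found an Asplund space with no Gâteaux smooth renorm. For separable spaces the Gâteaux case is vacuous and the Fréchet case has a classical positive answer [7]. The weak Hadamard case, in which difference quotients converge uniformly on weakly compact sets, turns out to be quite different. Our main result, Theorem 6.1, is that its converse for separable spaces is *equivalent* to the following statement.

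**(P)** *Every uncountable coanalytic subset of $2^{\mathbb N}$ contains a Cantor set.*

This statement fails in Gödel's universe $L$, follows from a measurable cardinal, and is equiconsistent with an inaccessible cardinal [12, §§11–14].

In §2 we prepare a topological test for smooth renormability. In §3 we prove the converse for separable spaces, in ZFC for analytic bornologies and under (P) for coanalytic ones. The weak Hadamard bornology is coanalytic.

In §4 we obtain a variational principle which needs no smooth norm. In §5 we attach a separable space to each $\mathbf\Sigma^1_2$ set $A$ of reals. Its basis is indexed by a tree, and its weakly compact sets are essentially confined to the branches coming from $A$. Smooth renormability then detects whether $A$ is countable, whereas for coanalytic $A$ a single function can only detect a Cantor set inside $A$. In §6 we draw the conclusions.

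**2. Smooth renorms and countable networks.** Throughout, $X$ is a separable real Banach space with unit ball $B$. The dual ball $B^*$ carries its compact metrizable $w^*$ topology unless another is named. We work in ZFC and use [13] for classical descriptive set theory.

A *bornology* $\#$ is a family of bounded sets, which we take to contain the singletons and to be closed under finite unions and scalar multiples. The weakly compact sets form the bornology $WH$. The seminorms
$$p_S(g):=\sup\{|g(h)|:h\in S\},\qquad S\in\#,$$
generate a topology $\tau=\tau_\#$ on $X^*$.

A function is *$\#$-differentiable* at $x$ if it is Gâteaux differentiable there, uniformly on each member of $\#$. A norm is *$\#$-smooth* if this holds at each $x\ne0$. A functional $g$ is a *$\#$-subderivative* of $f$ at $x$ if $f(x)$ is finite and
$$\liminf_{t\downarrow0}\ \inf_{h\in S}\big([f(x+th)-f(x)]/t-g(h)\big)\ge0\qquad(S\in\#).$$
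"Generically" means "at every point of a dense $G_\delta$ set".

DEFINITION 2.1. A family of subsets of $B^*$ is a *network at $g$* if, for all $S\in\#$ and $\varepsilon>0$, it has a member which contains $g$ and on which $p_S(\cdot-g)\le\varepsilon$. It is a *network* if this holds at every $g\in B^*$.

We begin with a form of Šmulyan's test.

LEMMA 2.2. *Let $f$ be convex and Lipschitz on an open convex set $U$ containing $x$.*

(a) *Suppose $f$ is $\#$-differentiable at $x$ and $g_n(y-x)\le f(y)-f(x)+\delta_n$ for $y\in U$, where $\delta_n\to0$. Then $g_n\to\nabla f(x)$ in $\tau$. This applies when $g_n\in\partial f(x_n)$ and $x_n\to x$.*

(b) *Suppose $g(y)\in\partial f(y)$ is defined on a dense subset $D$ of $U$ containing $x$, and is $\tau$-continuous at $x$. Then $f$ is $\#$-differentiable at $x$.*

PROOF. (a) For $h\in S\cup-S$ and small $t>0$,
$$(g_n-\nabla f(x))(h)\le[f(x+th)-f(x)]/t-\nabla f(x)(h)+\delta_n/t.$$
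Choose first $t$ and then $n$.

(b) Let $C$ be a Lipschitz constant. For $h\in S$ and $y\in D$,
$$0\le f(y)-f(x)-g(x)(y-x)\le|t|\,p_S(g(y)-g(x))+2C\|y-x-th\|.$$
Let $y\to x+th$ and then $t\to0$. $\square$

Fix a dense sequence $(h_j)$ in $B$. For a sequence $\mathbf N=(N_j)$ of nonempty $w^*$ compact convex subsets of $B^*$, and $0<r\le1$, put
$$\varphi_{\mathbf N}(g):=\frac15\sum_{j\ge1}2^{-j}\big[\operatorname{dist}(g,N_j)^2+g(h_j)^2\big],$$
$$q_{\mathbf N,r}(x):=\max_{g\in B^*}\,[g(x)-r\varphi_{\mathbf N}(g)].\tag{2.1}$$
Distances are taken in the dual norm. On $B^*$ the function $\varphi_{\mathbf N}$ is $w^*$ lower semicontinuous, with values in $[0,1]$. So the maximum exists, $q_{\mathbf N,r}$ is convex and $1$-Lipschitz, and
$$\|x\|-r\le q_{\mathbf N,r}(x)\le\|x\|.\tag{2.2}$$

LEMMA 2.3. *The maximum in (2.1) is attained at a unique $g$, and every maximizing sequence converges $w^*$ to $g$. If $\mathbf N$ is a network at $g$, then $q_{\mathbf N,r}$ is $\#$-differentiable at $x$.*

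PROOF. Let $g$ be a maximizer and $(g_n)$ a maximizing sequence. Testing (2.1) at midpoints gives
$$\tfrac12\varphi_{\mathbf N}(g)+\tfrac12\varphi_{\mathbf N}(g_n)-\varphi_{\mathbf N}\big(\tfrac12(g+g_n)\big)\to0.$$
If $u$ is linear, or convex and nonnegative, the corresponding expression for $u^2$ is at least $\frac14(u(g)-u(g_n))^2$. Hence $g_n(h_j)\to g(h_j)$ and $\operatorname{dist}(g_n,N_j)\to\operatorname{dist}(g,N_j)$ for every $j$. The first assertion follows.

If $g\in N_j$ and $p_S(\cdot-g)\le\varepsilon$ on $N_j$, we also get $\limsup p_S(g_n-g)\le\varepsilon$. Thus the network condition gives $g_n\to g$ in $\tau$. When $x_n\to x$, the maximizers at $x_n$ are subgradients there and form a maximizing sequence at $x$. Lemma 2.2(b) applies. $\square$

PROPOSITION 2.4. *The following are equivalent.*

(a) *$X$ has a $\#$-smooth renorm.*

(b) *$X$ has a $\#$-smooth bump, that is, a continuous $\#$-differentiable function with bounded nonempty support.*

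(c) *$B^*$ has a countable network.*

PROOF. For (a)⇒(b), compose the norm with a smooth cutoff which is constant near $0$.

(b)⇒(c). Let $\beta$ be a bump and put $\psi:=\beta^{-2}$, with value $\infty$ where $\beta=0$. For $V$ in a countable base of $X$ and rational $0<\varepsilon<1$, let $N(V,\varepsilon)$ consist of those $g\in B^*$ for which some $y\in V\cap\operatorname{dom}\psi$ satisfies
$$g(z-y)\le\psi(z)-\psi(y)+\varepsilon\|z-y\|\qquad(z\in X).\tag{2.3}$$
Fix $g$, $\varepsilon$ and a symmetric $S\in\#$ inside $B$. Ekeland's principle, applied to $\psi-g$, gives a point $y=x$ satisfying (2.3). Choose $t>0$ with
$$\psi(x+th)\le\psi(x)+t\nabla\psi(x)(h)+t\varepsilon\qquad(h\in S).$$
Then choose $V\ni x$, of diameter less than $t\varepsilon$, on which $\psi>\psi(x)-t\varepsilon$. For any $g'\in N(V,\varepsilon)$, taking $z=x+th$ in (2.3) gives $g'(h)\le\nabla\psi(x)(h)+5\varepsilon$. So $g\in N(V,\varepsilon)$, and $p_S(\cdot-g)\le10\varepsilon$ on this set.

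(c)⇒(a). The $w^*$ closed convex hulls of the nonempty members of a countable network form another network $\mathbf N$. By Lemma 2.3, $Q(x):=q_{\mathbf N,1}(x)+q_{\mathbf N,1}(-x)$ is everywhere $\#$-differentiable. By (2.2), $\{Q\le1\}$ is the unit ball of an equivalent norm $|\cdot|$. For $x\neq0$ and $u=x/|x|$ we have $\nabla Q(u)(u)\ge Q(u)-Q(0)\ge1$, and $\nabla Q(u)/\nabla Q(u)(u)$ is a subgradient of $|\cdot|$ at $x$. It is $\tau$-continuous in $x$ by Lemma 2.2(a). Now use Lemma 2.2(b). $\square$

REMARK 2.5. These arguments adapt familiar renorming methods [7]. For norms built from distances to the members of a network, compare Raja [19].

**3. The existence of nowhere differentiable norms.** To produce an obstruction from the lack of a network we need the bornology to be definable.

DEFINITION 3.1. A bornology is *analytic* (*coanalytic*) if there is an analytic (coanalytic) set $\mathcal S\subset B^{\mathbb N}$ such that $\tau_\#$ is generated by the $w^*$ topology and the seminorms $p_S$, $S\in\mathcal S$. Here $B$ has the norm topology and a sequence is identified with its range.

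EXAMPLE 3.2. (a) The Fréchet bornology is analytic. So is the bornology generated by the images of the unit ball of a fixed separable space under all operators into $X$.

(b) $WH$ is coanalytic. Take for $\mathcal S$ the relatively weakly compact sequences in $B$. By Grothendieck's criterion, $(x_n)\notin\mathcal S$ exactly when there are a subsequence $(x_{n_k})$ and a sequence $(g_l)$ in $B^*$ such that the two iterated limits of $g_l(x_{n_k})$ exist and differ. This is an analytic condition.

We use the following theorem of Feng [8]. *Let $Y$ be a subset of a Polish space, carrying a graph whose edge relation is open in $Y\times Y$. Suppose that $Y$ is analytic, or that $Y$ is coanalytic and* (P) *holds. Then either $Y$ is a countable union of sets containing no edge, or $Y$ contains a Cantor set whose points are pairwise adjacent.* (Feng treats sets of reals. The general case follows because each Polish space is an injective continuous image of a closed subset of $\mathbb N^{\mathbb N}$.)

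THEOREM 3.3. *Let $X$ be separable. Suppose that $\#$ is analytic, or that $\#$ is coanalytic and* (P) *holds. Then $X$ has either a $\#$-smooth renorm or a renorm which is nowhere $\#$-differentiable.*

PROOF. For rational $\varepsilon>0$, join $(g,S)$ and $(g',S')$ in $B^*\times\mathcal S$ when
$$\max\{p_S(g-g'),\,p_{S'}(g-g')\}>\varepsilon.\tag{3.1}$$
This graph is open, since $(g,S)\mapsto p_S(g)$ is lower semicontinuous for bounded $g$.

Suppose the first alternative of Feng's theorem holds for every $\varepsilon$. If an edgeless set contains $(g,S)$, its projection to $B^*$ contains $g$ and lies in $\{p_S(\cdot-g)\le\varepsilon\}$. Take the countably many projections so obtained, together with a countable $w^*$ base. Their finite intersections form a network, and Proposition 2.4 gives a $\#$-smooth renorm.

Otherwise, for some $\varepsilon$, there is a continuous map $\sigma\mapsto(g_\sigma,S_\sigma)$ on $2^{\mathbb N}$ taking distinct points to adjacent ones. Let $E$ be the set of $\sigma$ having a basic neighborhood $V_\sigma$ such that $p_{S_\sigma}(g_\rho-g_\sigma)\le\varepsilon$ for $\rho\in V_\sigma$. By (3.1), distinct points of $E$ have distinct $V_\sigma$. So $E$ is countable.

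We now remove these exceptional points. Regard $2^{\mathbb N}$ as a group under addition modulo $2$, choose $\theta\notin E+E$, and put
$$k_\sigma:=g_\sigma+t\,g_{\sigma+\theta},\qquad0<t<\varepsilon/2.$$
If $\sigma\notin E$, then
$$\limsup_{\rho\to\sigma}p_{S_\sigma}(k_\rho-k_\sigma)\ge\varepsilon-2t>0.$$
If $\sigma\in E$, then $\sigma+\theta\notin E$, so $\rho\mapsto g_{\rho+\theta}$ is $\tau$-discontinuous at $\sigma$. Hence $k$ is $\tau$-continuous at such a $\sigma$ for at most one $t$. Avoiding countably many values of $t$, we obtain a $w^*$ continuous map $k$ which is nowhere $\tau$-continuous.

Let $f(x):=\max_\sigma|k_\sigma(x)|$, and suppose this seminorm is $\#$-differentiable at $x$. Changing the sign of $x$ if necessary, we have $f(x)=k_\sigma(x)$ for some $\sigma$. Then
$$k_\rho(y-x)\le f(y)-f(x)+(k_\sigma-k_\rho)(x)\qquad(y\in X).\tag{3.2}$$
Lemma 2.2(a) makes $k$ $\tau$-continuous at $\sigma$, a contradiction. A sum of continuous convex functions is $\#$-differentiable only where each summand is. Thus $\|\cdot\|+f$ is the required renorm. $\square$

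REMARK 3.4. The Fréchet case is the classical dichotomy for separable spaces [7]. The use of partition principles to find countable networks is due to Gruenhage [9] and Todorcevic [20].

**4. A variational principle without smooth norms.** Our examples will satisfy the differentiability and subdifferentiability theorems of [5] while having no smooth bump. This calls for a different source of perturbations.

DEFINITION 4.1. The pair $(X,\#)$ has the *generic continuity property* if every $w^*$ continuous map $g$ from a complete metric space into $B^*$ has a $\tau$-continuous restriction to some dense $G_\delta$ set.

A $\#$-smooth renorm implies this property. Indeed, take a countable network of $w^*$ closed sets $N_j$ and remove the boundaries of the closed sets $g^{-1}(N_j)$.

THEOREM 4.2. *Let $X$ be separable and let $(X,\#)$ have the generic continuity property. Let $f:X\to(-\infty,\infty]$ be lower semicontinuous and bounded below, with bounded domain $D$. Suppose $\varepsilon,\lambda>0$ and $f(x_0)<\inf f+\varepsilon$. Then there are a convex $(\varepsilon/\lambda)$-Lipschitz function $\Delta$ and a point $v$ such that*

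(a) *$f+\Delta$ attains its minimum at $v$;*

(b) *$\Delta$ is $\#$-differentiable at $v$;*

(c) *$\|v-x_0\|<\lambda$ and $f(v)<\inf f+\varepsilon$.*

PROOF. Put $c:=\varepsilon/\lambda$. Let $\Lambda$ be the discrete space of triples $(N,u,r)$, where $N\subset B^*$ is nonempty, convex and $w^*$ compact, $u\in D$, and $0<r\le1$. The product $Z:=\Lambda^{\mathbb N}$ is completely metrizable. For $z=(N_n,u_n,r_n)_{n\ge1}$ write $\mathbf N=(N_n)$ and
$$\Delta_z(x):=c\sum_{n\ge1}2^{-n}q_{\mathbf N,r_n}(x-u_n).\tag{4.1}$$
If $z$ and $z'$ agree in their first $m$ places, then $|\varphi_{\mathbf N}-\varphi_{\mathbf N'}|\le2^{-m}$. As $D$ is bounded, $z\mapsto\Delta_z$ is continuous for uniform convergence on $D$.

Let $O_k$ be the set of $z$ for which some set
$$\{x:(f+\Delta_z)(x)<\inf(f+\Delta_z)+\eta\},\qquad\eta>0,\tag{4.2}$$
has diameter less than $1/k$. It is open. To see that it is dense, fix $z$ and $m$, and let $F$ be $f$ plus the first $m$ terms of (4.1). For $0<\eta\le1$ choose $u$ with $F(u)<\inf F+\eta$. Form $z'$ by keeping $\mathbf N$ and replacing $(u_n,r_n)$ by $(u,\eta)$ for $n>m$. With $c_m:=c2^{-m}$, (2.2) gives
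$$F(x)+c_m\|x-u\|-c_m\eta\le(f+\Delta_{z'})(x)\le F(x)+c_m\|x-u\|.$$
So the set (4.2) for $z'$ lies within $(1+2/c_m)\eta$ of $u$, and $z'\in O_k$ for small $\eta$.

For $z\in Z_0:=\bigcap O_k$, all minimizing sequences of $f+\Delta_z$ converge to a minimizer $v(z)$. It follows that $v$ is continuous on $Z_0$. Let $g_n(z)$ be the maximizer in the definition of $q_{\mathbf N,r_n}(v(z)-u_n)$. If $z_i\to z$ in $Z_0$, then $(g_n(z_i))_i$ is a maximizing sequence for the problem defining $g_n(z)$. By Lemma 2.3, each $g_n$ is $w^*$ continuous. By hypothesis all the $g_n$ have $\tau$-continuous restrictions to a dense $G_\delta$ set $G\subset Z_0$.

Let $V_m(z)$ be the set of points agreeing with $z$ in the first $m$ places, and let $N_{m,n}(z)$ be the $w^*$ closed convex hull of $g_n(V_m(z)\cap G)$. This set depends only on the first $m$ places of $z$. Therefore
$$O_{m,n}:=\{z:N_{m,n}(z)\text{ is a term of }\mathbf N\}$$
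is open and dense. For $z$ in the dense set $G\cap\bigcap_{m,n}O_{m,n}$, the $\tau$-continuity of $g_n|_G$ shows that $\mathbf N$ is a network at every $g_n(z)$. By Lemma 2.3 each term of (4.1) is $\#$-differentiable at $v(z)$. The Lipschitz constants are summable, so (a) and (b) hold for $\Delta_z$ and $v(z)$.

Finally choose $\eta>0$ with $f(x_0)+2\eta<\inf f+\varepsilon$. Take $z$ as above, close to a point with all $u_n=x_0$ and all $r_n$ small, so that $\Delta_z$ is within $\eta$ of $c\|\cdot-x_0\|$ on $D$. Then
$$f(v)+c\|v-x_0\|\le f(x_0)+2\eta<\inf f+\varepsilon,$$
which gives (c). $\square$

COROLLARY 4.3. *Let $X$ be separable and let $(X,\#)$ have the generic continuity property.*

(a) *Every lower semicontinuous function on $X$ has $\#$-subderivatives at a dense set of points of its graph.*

(b) *Every continuous convex function on an open convex subset of $X$ is generically $\#$-differentiable.*

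PROOF. (a) Let $f(x_0)$ be finite and $\varepsilon>0$. Restrict $f$ to a closed ball about $x_0$, of radius $\lambda<\varepsilon$, on which $f>f(x_0)-\varepsilon/2$. The point $v$ of Theorem 4.2 is interior to the ball, $|f(v)-f(x_0)|<\varepsilon$, and $-\nabla\Delta(v)$ is a $\#$-subderivative.

(b) Working locally and scaling, we may assume $f$ is $1$-Lipschitz. By Mazur's theorem its Gâteaux derivative exists on a dense $G_\delta$ set, where it is $w^*$ continuous. Apply Definition 4.1 and Lemma 2.2(b). $\square$

REMARK 4.4. Choosing a perturbation by Baire category is the method of Deville, Godefroy and Zizler [6]. Here the generic perturbation also collects the sets needed to make it smooth at its own minimizer.

**5. Tree spaces.** Let $A\subset2^{\mathbb N}$ be a $\mathbf\Sigma^1_2$ set, that is, the image of a coanalytic subset of $K:=2^{\mathbb N}\times2^{\mathbb N}$ under the first projection $\pi$. By Kondô's uniformization theorem there is a coanalytic $\tilde A\subset K$ with exactly one point $\tilde a$ over each $a\in A$, and no other points. When $A$ itself is coanalytic we take $\tilde A=A\times\{0\}$. Fix a closed set $H\subset K\times\mathbb N^{\mathbb N}$ whose projection is $K\setminus\tilde A$.

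View points of $K$ as sequences of pairs of binary digits, and let $T$ be the set of nonempty finite such sequences. We write $|s|$ for length, $s|n$ for restriction, $\prec$ for proper extension, and $\pi(s)$ for the string of first digits. Put
$$T^n:=\{s:|s|\ge n\},\qquad T_u:=\{s:u\preceq\pi(s)\}$$
for binary strings $u$. Let $R_a:=\{\tilde a|n:n\ge1\}$ for $a\in A$, and $R_a:=\emptyset$ for $a\notin A$.

A chain $s_1\prec\dots\prec s_k$ is *admissible* if $k=1$, or if some $(c,w)\in H$ satisfies
$$c|k=s_k|k,\qquad w_i\le|s_i|\quad(i\le k).$$
Let $\mathcal C_1$ consist of the subsets of $T$ with at most one element. Let $\mathcal C_{d+1}$ consist of all subsets of unions $E_1\cup\dots\cup E_k$, where $E_1\prec\dots\prec E_k$ are nonempty members of $\mathcal C_d$ whose least elements form an admissible chain.

DEFINITION 5.1. For $d\ge1$, $\mathcal F_d$ is the family of all $F\subset T$ such that

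(i) every finite chain in $F$ belongs to $\mathcal C_d$;

(ii) for each $n$, $F$ meets $T_u$ for at most $d$ strings $u$ of length $n$.

Write $|x|(F):=\sum_{s\in F}|x(s)|$. The space $X_A$ is the completion of the finitely supported functions on $T$ under
$$\|x\|:=\sum_{d\ge1}2^{-d}\|x\|_d,\qquad\|x\|_d:=\sup_{F\in\mathcal F_d}|x|(F).$$

The families $\mathcal F_d$ increase with $d$, contain the singletons, are closed under subsets, and are compact in $2^T$. The unit vectors $e_s$ form a normalized $1$-unconditional basis of $X_A$. In this section $\tau=\tau_{WH}$.

LEMMA 5.2. *If $a\in A$ and $F\in\mathcal F_d$, then $F\cap R_a$ is finite.*

PROOF. We show by induction that every infinite $I\subset R_a$ has a finite subset outside $\mathcal C_d$. This is clear for $d=1$. Assume it for $d$, and choose finite sets $D_1\prec D_2\prec\cdots$ in $I$, none in $\mathcal C_d$. Let $t_j:=\max D_j$.

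Suppose all finite subsets of $I$ lie in $\mathcal C_{d+1}$. For $k\ge2$, cover $D_1\cup\dots\cup D_k$ by $E_1,\dots,E_l$ as in the definition. No $E_i$ contains a whole $D_j$, so $t_1,\dots,t_k$ lie in different sets $E_i$. Hence $l\ge k$ and $\min E_j\preceq t_j$ for $j\le k$. Admissibility gives $(c,w)\in H$ with $c|k=\tilde a|k$ and $w_j\le|t_j|$ for $j\le k$. As $k\to\infty$, a subsequence of these pairs converges to a point of $H$ over $\tilde a$. This is impossible. $\square$

LEMMA 5.3. *Let $W\subset X_A$ be weakly compact and $\delta>0$.*

(a) *There is $d_0$ such that $\sum_{d>d_0}2^{-d}\|x\|_d\le\delta$ on $W$.*

(b) *For each $d$ there are $n$ and a finite $A_0\subset A$ such that $\|x1_E\|_d\le\delta$ on $W$, where $E=T^n\setminus\bigcup_{a\in A_0}R_a$.*

PROOF. (a) The space $X_A$ embeds in the $\ell_1$-sum of its completions under the norms $2^{-d}\|\cdot\|_d$. Weakly compact subsets of an $\ell_1$-sum have uniformly small tails.

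(b) It suffices to find, for each $b\in2^{\mathbb N}$, an $n$ with
$$\|x1_{T_{b|n}\setminus R_b}\|_d\le\delta/d\qquad(x\in W).\tag{5.1}$$
Indeed, finitely many of the resulting strings $b_i|n_i$ cover $2^{\mathbb N}$. Then (ii) gives the assertion with $n=\max n_i$ and $A_0=A\cap\{b_i\}$.

Suppose (5.1) fails for some $b$ and all $n$. There are $x_k\in W$ and finite $F_k\in\mathcal F_d$ with $F_k\subset T_{b|k}\setminus R_b$ and $|x_k|(F_k)>\delta/d$. Define a measure on $K$ by placing mass $|x_k(s)|$ at an infinite extension of each $s\in F_k$. These measures are bounded, so a subsequence converges $w^*$ to a nonzero measure $\nu$ carried by $\{b\}\times2^{\mathbb N}$. That fibre contains at most one point of $\tilde A$, so one of two cases occurs.

*Case 1: $b\in A$ and $\nu\{\tilde b\}>0$.* Put $M:=\{\tilde b\}$.

*Case 2: $\nu(K\setminus\tilde A)>0$.* By Choquet's capacitability theorem, some compact $H_0\subset H$ has a projection $M$ with $\nu(M)>0$. Choose $m_i$ such that $w_i\le m_i$ for all $(c,w)\in H_0$.

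Fix $0<\eta<\nu(M)$. For each $n$, the points agreeing with some point of $M$ in the first $n$ places form a clopen set containing $M$. We may therefore choose recursively $n_1<n_2<\cdots$, vectors $y_j$ among the $x_k$, and subsets $J_j$ of the corresponding $F_k$, such that
$$J_j\subset T_{b|n_j}\setminus(R_b\cup T^{n_{j+1}}),\qquad|y_j|(J_j)>\eta,\tag{5.2}$$
and each member of $J_j$ agrees with a point of $M$ in the first $n_j$ places. In Case 2 we also require $n_j\ge m_j$.

We claim that $J:=\bigcup J_j$ lies in $\mathcal F_{d+1}$. Consider the sets $T_u$ with $|u|=n$. The $J_j$ with $n_j\ge n$ meet only $T_{b|n}$, and those with $n_{j+1}\le n$ meet none. At most one $j$ remains. This proves (ii).

In Case 1, if $s\in J_i$ precedes $t\in J_j$ with $i<j$, then $|s|<n_j$ and so $s\in R_b$, contrary to (5.2). Each chain in $J$ thus lies in a single $J_j$.

In Case 2, write a nonempty finite chain in $J$ as $E_1\cup\dots\cup E_k$, with $\emptyset\ne E_i\subset J_{j_i}$ and $j_1<\dots<j_k$. Then $E_i\in\mathcal C_d$ and $|\min E_i|\ge n_i\ge m_i$. Also $\min E_k$ agrees with a point of $M$ in the first $k$ places. So the least elements form an admissible chain. This proves (i) in both cases.

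Thus $x\mapsto x1_J$ is a bounded operator into $\ell_1(J)$. By Schur's theorem it maps $W$ onto a norm compact set. Since the $J_j$ are disjoint, this contradicts (5.2). $\square$

We turn to the dual. Consider the pairs $(g,(\mu_d))$, with $g\in B^*$ and $\mu_d$ a Borel probability on $\mathcal F_d$, which satisfy
$$|g(e_s)|\le\sum_d2^{-d}\mu_d\{F:s\in F\}\qquad(s\in T).\tag{5.3}$$
They form a compact convex metrizable set. Its projection to $B^*$ norms every finitely supported $x$: take $\mu_d$ to be the point mass at a set attaining $\|x\|_d$, and take equality in (5.3) with the signs of $x$. By separation, the projection is all of $B^*$. It has a Borel right inverse $g\mapsto(g,(\mu_d^g))$. For $E\subset T$ put
$$\kappa(g,E):=\sum_d2^{-d}\mu_d^g\{F:F\cap E\ne\emptyset\},\qquad\kappa_{a,n}(g):=\kappa(g,R_a\cap T^n).$$
The function $\kappa$ is Borel in $g$, is monotone and subadditive in $E$, and is at most $1$. From (ii) and Lemma 5.2 we get
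$$\sum_{|u|=n}\kappa(g,T_u)\le\sum_dd\,2^{-d}=2,\qquad\lim_n\kappa_{a,n}(g)=0\quad(a\in A).\tag{5.4}$$
From (5.3) we get, for every $d_0$,
$$|g(x1_E)|\le\kappa(g,E)\,\|x1_E\|_{d_0}+\sum_{d>d_0}2^{-d}\|x\|_d.\tag{5.5}$$

LEMMA 5.4. *Suppose $g_k\to g$ in $(B^*,w^*)$ and $\inf_n\limsup_k\kappa_{a,n}(g_k)=0$ for every $a\in A$. Then $g_k\to g$ in $\tau$.*

PROOF. Given $W$ and $\delta$, take $d_0$ from Lemma 5.3(a), and take $A_0$ from Lemma 5.3(b) with $d=d_0$. Let $C:=\sup_W\|x\|_{d_0}$. Split $T^n$ into its part in $\bigcup_{a\in A_0}R_a$ and the remainder. For all large $n$, (5.5) gives
$$|g'(x1_{T^n})|\le C\sum_{a\in A_0}\kappa_{a,n}(g')+3\delta\qquad(g'\in B^*,\ x\in W).$$
Apply this to $g$ and to $g_k$. Since $\kappa_{a,n}$ decreases with $n$ and $T\setminus T^n$ is finite, $\limsup_kp_W(g_k-g)\le6\delta$. $\square$

Let $\operatorname{cov}(\mathcal M)$ be the least number of meager sets needed to cover $\mathbb R$, or equivalently any nonempty perfect Polish space.

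THEOREM 5.5. *Let $A\subset2^{\mathbb N}$ be a $\mathbf\Sigma^1_2$ set.*

(a) *$X_A$ has a $WH$-smooth renorm, or bump, if and only if $A$ is countable.*

(b) *If $A$ is coanalytic and contains no Cantor set, then $(X_A,WH)$ has the generic continuity property.*

(c) *If $|A|<\operatorname{cov}(\mathcal M)$, every continuous convex function on $X_A$ is densely $WH$-differentiable.*

(d) *If $A$ is nonmeager, some continuous convex function on $X_A$ is not generically $WH$-differentiable.*

PROOF. (a) If $A$ is countable, the $w^*$ topology and the functions $\kappa_{a,n}$, $a\in A$, generate a second countable topology on $B^*$. It is finer than $\tau$ by (5.4) and Lemma 5.4. So a countable base for it is a network.

For the converse, given $b\in2^{\mathbb N}$, let $I_b$ be the set of $s$ such that $\pi(s)$ first differs from $b$ at its last digit. This is an antichain and belongs to $\mathcal F_2$. Hence
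$$\zeta_b(x):=\sum_{s\in I_b}x(s)$$
defines a functional of norm at most $2$, and $b\mapsto\zeta_b$ is $w^*$ continuous.

For $a\in A$, the sequence $(e_{\tilde a|n})$ is weakly null by (5.3) and (5.4). Let $W_a$ be its range together with $0$. Then $\zeta_a$ vanishes on $W_a$. Looking at the first place where $b$ differs from $a$ gives
$$p_{W_a}(\zeta_b-\zeta_a)=1\qquad(b\ne a).\tag{5.6}$$
So for each $a\in A$, a network must have a member containing $\zeta_a/2$ and no other $\zeta_b/2$. Both directions now follow from Proposition 2.4.

(b) Put $P(g):=\{b:\inf_n\kappa(g,T_{b|n})>0\}$. This set is countable by (5.4), and the relation $b\in P(g)$ is Borel. The Lusin–Novikov theorem gives Borel maps $\alpha_j:B^*\to2^{\mathbb N}$ with $P(g)\subset\{\alpha_j(g):j\in\mathbb N\}$. The function
$$\kappa'_n(g,b):=\kappa\big(g,\{(b,0)|l:l\ge n\}\big)$$
is jointly Borel, being the supremum of the corresponding expressions for finite sets of $l$. It equals $\kappa_{b,n}(g)$ when $b\in A$.

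Let $Z$ be a complete metric space and $g:Z\to B^*$ be $w^*$ continuous. Write $\beta_j:=\alpha_j\circ g$. Replacing $Z$ by a dense $G_\delta$ subset, we may assume that the countably many Borel maps
$$\beta_j(z),\qquad\kappa(g(z),T_u),\qquad\kappa'_n(g(z),\beta_j(z))$$
are continuous. Let $U_j$ be the open set where $\beta_j$ is locally constant.

We claim that $M_j:=\beta_j^{-1}(A)\setminus U_j$ is meager. It has the Baire property, because the Souslin operation preserves that property. If it were nonmeager, it would contain the intersection of a sequence of dense open subsets $O_n$ of some nonempty open set $V$. Then $V$ misses $U_j$, so $\beta_j$ is nonconstant on each nonempty open subset of $V$.

We could then build a dyadic system of nonempty open sets, with diameters tending to zero in a complete metric. Each set at level $n$ is chosen with closure inside $O_n$ and inside its predecessor, and siblings are chosen with disjoint $\beta_j$-images. The resulting Cantor set is mapped by $\beta_j$ continuously and injectively into $A$. This contradiction proves the claim.

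Take a dense $G_\delta$ set $G$ missing every $M_j$. Let $z_k\to z$ in $G$ and $a\in A$. If $a\notin P(g(z))$, then
$$\inf_n\limsup_k\kappa_{a,n}(g(z_k))\le\inf_n\kappa(g(z),T_{a|n})=0.$$
Otherwise $a=\beta_j(z)$ for some $j$, and so $z\in U_j$. Then $\beta_j(z_k)=a$ for large $k$, whence $\kappa_{a,n}(g(z_k))\to\kappa_{a,n}(g(z))$ for every $n$. By (5.4) and Lemma 5.4, $g|_G$ is $\tau$-continuous.

(c) Work in an open ball on which $f$, after scaling, is $1$-Lipschitz. For each $a\in A$ there is a dense $G_\delta$ set of Gâteaux differentiability points on which all $\kappa_{a,n}\circ\nabla f$ have continuous restrictions. Since $|A|<\operatorname{cov}(\mathcal M)$, the Gâteaux differentiability points common to these sets are dense. On them $\nabla f$ is $\tau$-continuous by Lemma 5.4. Apply Lemma 2.2(b).

(d) Let $f(x):=\max_b\zeta_b(x)$, and let $M(x)$ be the set of maximizing $b$. By (5.6) and the argument at (3.2), $f$ is not $WH$-differentiable at $x$ if $M(x)$ meets $A$.

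Suppose $f$ is $WH$-differentiable on a dense $G_\delta$ set $G$. The analytic set $Y:=\bigcup_{x\in G}M(x)$ misses $A$ and so is not comeager. Hence there are a nonempty open $V$ and dense open sets $O_n$ in $2^{\mathbb N}$ with
$$Y\cap V\cap\bigcap_nO_n=\emptyset.\tag{5.7}$$

For open $O$, the set $\widehat O:=\{x:M(x)\subset O\}$ is open. For each nonempty string $u$, the indicator of the cylinder $[u]$ has the form $b\mapsto\zeta_b(e_s)$. In particular $\widehat V\ne\emptyset$. Given $x$ and $\varepsilon>0$, choose $[u]\subset O_n$ on which $\zeta_b(x)>f(x)-\varepsilon$. For the corresponding $s$ we have $M(x+\varepsilon e_s)\subset[u]$. So each $\widehat O_n$ is dense. Any point of $G\cap\widehat V\cap\bigcap\widehat O_n$ now contradicts (5.7). $\square$

REMARK 5.6. (a) The admissibility condition is in the spirit of Kurka's Tsirelson-type spaces [15], in which failure of the Schur property codes a projective set. Coanalytic sets are coded by weakly compact sets in [1].

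(b) Small uncountable sets of reals were used to separate generic continuity from stronger properties by Namioka and Pol [17] and by Kalenda [11]. Kalenda's compacta underlie the examples of Kenderov, Moors and Sciffer [14] and of Moors and Somasundaram [16]. Those examples concern Gâteaux derivatives and are necessarily nonseparable.

**6. Weak Hadamard differentiability spaces.** We can now determine the exact strength of the converse.

THEOREM 6.1. *The following are equivalent in* ZFC.

(a) *Every uncountable coanalytic subset of $2^{\mathbb N}$ contains a Cantor set.*

(b) *Every separable Banach space has either a $WH$-smooth renorm or a nowhere $WH$-differentiable renorm.*

(c) *A separable Banach space has a $WH$-smooth renorm whenever all its continuous convex functions are densely $WH$-differentiable.*

(d) *A separable Banach space with an unconditional basis has a $WH$-smooth bump whenever all its continuous convex functions are generically $WH$-differentiable and all its lower semicontinuous functions are $WH$-subdifferentiable densely in their graphs.*

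PROOF. Theorem 3.3 and Example 3.2(b) give (a)⇒(b). The implication (b)⇒(c) is immediate, and (c)⇒(d) follows from Proposition 2.4.

If (a) fails, let $A$ be an uncountable coanalytic set containing no Cantor set. By Theorem 5.5(b) and Corollary 4.3, $X_A$ satisfies the hypotheses in (d). By Theorem 5.5(a) it has no $WH$-smooth bump. $\square$

The gap between dense and generic differentiability is also sensitive to set theory.

THEOREM 6.2. *Consider the assertion: if all continuous convex functions on a separable Banach space are densely $WH$-differentiable, then all are generically $WH$-differentiable. It follows from* (P), *and it fails after $\aleph_2$ Cohen reals are added to $L$. So it is independent of* ZFC, *provided that an inaccessible cardinal is consistent.*

PROOF. Under (P), such a space has a $WH$-smooth renorm by Theorem 6.1. It therefore has the generic continuity property, and Corollary 4.3(b) applies.

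The set $A:=2^{\mathbb N}\cap L$ is $\mathbf\Sigma^1_2$ [12, §13]. In the Cohen extension it is nonmeager and has cardinality $\aleph_1$, while $\operatorname{cov}(\mathcal M)=\aleph_2$ [2, §11.3]. By parts (c) and (d) of Theorem 5.5, $X_A$ is a counterexample. $\square$

REMARK 6.3. (a) For $A=2^{\mathbb N}\cap L$, the space $X_A$ has a $WH$-smooth renorm exactly when there are only countably many constructible reals. This is false in $L$ and true after $\omega_1^L$ is collapsed. The undecidability of this instance needs no large cardinal.

(b) Borwein and Fabian [3] showed that weak Hadamard and Fréchet differentiability agree for continuous convex functions on spaces not containing $\ell_1$. For such separable spaces the converse is the classical one. Borwein and Fitzpatrick [4] gave $L_1[0,1]$ a $WH$-smooth renorm, so the two theories do differ.

(c) The passage from a smooth norm to generic differentiability is due to Preiss, Phelps and Namioka [18]. The converse for the Lipschitz smooth points of [5], which are not defined by a bornology, was recently proved by Wang [21].
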